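# A Free-Energy Criterion for the Stability of Ribosomal Competition with Several Finite Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A translating ribosome is built from several components, each in limited supply. We extend the Orthogonal Ribosomal Flow Model (ORFM) so that its pools interact through a weakly reversible reaction network. Each strand of mRNA withdraws a fixed bundle of species at initiation, at a rate governed by the mass-action product of that bundle, and returns it at termination. Suppose that the pool network is globally stable by itself. We prove that it remains globally stable with every collection of strands, over all bundles and all monotone strand kinetics, if and only if it satisfies the free-energy inequality of Horn and Jackson. Sufficiency also holds for strands described by the exact exclusion process. It covers all complex-balanced pool networks, including orthogonal ribosomes with finite rRNA. When the inequality fails, we construct a periodic solution. Two mechanisms outside this class are also shown to admit periodic solutions for suitable parameters: sequential joining of the ribosomal subunits, and self-inhibiting ribosome production with an arbitrarily small Hill exponent.

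## I. Introduction

Genes that never regulate one another are still coupled through the machinery that translates them. Orthogonal ribosomes weaken this coupling by giving circuit genes their own species of ribosome [1]. The species are assembled from common parts, so the competition moves from the ribosomes to their components. A designer chooses the assembly reactions but has little control over the thousands of mRNAs that load them. Which reactions give a stable cell for every population of mRNAs?

Miller, Al-Radhawi and Sontag [2] introduced the ORFM and proved that it is globally stable when rRNA is unlimited. Their model has one conserved resource and is cooperative. Its free pools have fixed ratios at steady state, so a load that halves the circuit pool also halves the host pool. Finite rRNA can insulate the pools, but it introduces bimolecular reactions and further conservation laws, to which their proof does not apply.

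We answer the question for weakly reversible pool networks, when components are acquired together and released together. A globally stable pool network tolerates every population of mRNAs exactly when the Horn–Jackson free energy is one of its Lyapunov functions. Sufficiency rests on a storage function for a single strand, valid however congested the strand is. For necessity, we show that strands can turn any violation of the free-energy inequality into a periodic solution.

Section II recalls strand models, reaction networks and earlier results. Section III formulates the model and states the criterion. Section IV treats subunit joining and feedback, and Section V concludes. Proofs are collected in the Appendix.

## II. Ribosomal Flow Models and Reaction Networks

### A. Single Strands

The Ribosomal Flow Model (RFM) [3] describes a strand with occupancies $x\in[0,1]^n$ and input $u\ge0$. As in the Appendix of [2], we allow general monotone kinetics. With $x_0:=u$ and $x_{n+1}:=0$,

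$$\dot x_j=R_{j-1}(x_{j-1},x_j)-R_j(x_j,x_{j+1}),\qquad 1\le j\le n. \tag{1}$$

Each rate $R_j(a,b)$ is $C^1$ and satisfies

$$R_j(0,b)=R_j(a,1)=0,\qquad \partial_bR_j\le0,\qquad \partial_aR_j>0\ \text{ for } b<1. \tag{2}$$

A *mass-action strand* has $R_j=\lambda_ja(1-b)$ with $\lambda_j>0$. Saturating initiation $R_0=G(u)(1-x_1)$ is allowed when $G$ is $C^1$, $G(0)=0$ and $G'>0$. The *load* of the strand is $N=\sum_{j=1}^n x_j$. Its derivative $\dot N$ is the initiation flux minus the termination flux.

The RFM is a mean-field closure of the Totally Asymmetric Simple Exclusion Process (TASEP). We also admit *TASEP strands*. Their state $x$ is the probability law of a configuration $\eta\in\{0,1\}^n$. It follows the master equation with entry rate $G(u)$, positive hopping rates $\lambda_1,\dots,\lambda_{n-1}$ and exit rate $\lambda_n>0$. The load is $N=\mathbb E\sum_j\eta_j$.

### B. Pool Networks

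Let $z\in\mathbb R^d_{\ge0}$ list the free species, and write $z^y=\prod_kz_k^{y_k}$. A *pool network* is a finite set of reactions $y\to y'$ between complexes in $\mathbb Z_{\ge0}^d$, with vector field

$$F(z)=\sum_{y\to y'}\kappa_{yy'}(z)\,z^y\,(y'-y).$$

The coefficients $\kappa_{yy'}$ are positive and smooth on $\mathbb R^d_{\ge0}$. Constant coefficients give mass action. Let $\mathcal S$ be the span of the vectors $y'-y$. The network is *weakly reversible* if every reaction lies on a directed cycle.

The *Horn–Jackson inequality* holds if there is $\bar z>0$ such that

$$(\log z-\log\bar z)\cdot F(z)\le0\qquad\text{for all }z>0. \tag{HJ}$$

Logarithms and inequalities of vectors are taken entrywise.

A mass-action network is *complex-balanced* if, at some positive state, inflow equals outflow at every complex. Horn and Jackson [4] showed that such a network is weakly reversible and satisfies (HJ), with equality only when $\log z-\log\bar z\in\mathcal S^\perp$. The convergence of all its positive solutions, long known as the Global Attractor Conjecture, follows from the persistence theorems in [5], [6], [7].

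### C. Earlier Results on Competition

Raveh *et al.* [8] proved global stability for RFMs sharing one pool. The extension to split pools in [2] uses the robust Lyapunov functions of [9]. Vághy and Szederkényi [10] obtained logarithmic Lyapunov functions for flows on general graphs. These flow models all transport a single conserved material. Oscillations in an RFM whose protein represses its own initiation are studied in [11].

Passivity is an established tool for biochemical networks [12], and converse passivity theorems are known for other classes of loads [13], [14]. Here the loads are restricted to strands, and the converse produces an exact periodic solution of the nonlinear system.

## III. The ORFM with Finite Resources

### A. Formulation

A *transcriptome* is a finite, possibly empty, collection of strands. Strand $i$ has a real multiplicity $m^i>0$ and a nonzero *bundle* $h^i\in\mathbb Z^d_{\ge0}$, which lists the species in one translating particle. Its input and the pool dynamics are

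$$u^i=z^{h^i},\qquad \dot z=F(z)-\sum_im^ih^i\dot N^i. \tag{3}$$

The totals $T=z+\sum_im^ih^iN^i$ satisfy $\dot T=F(z)\in\mathcal S$. A *class* is the set of states with $T\in T_0+\mathcal S$, for some $T_0>0$.

We call (3) *globally stable* if each class contains exactly one steady state with $z>0$, and this state is Lyapunov stable and attracts every solution in the class with $z(0)>0$. The *unloaded* system is the one with no strands.

### B. Stability

**Theorem 1.** *Let the pool network be weakly reversible, and let the unloaded system be globally stable.*

*(1) If (HJ) holds, then (3) is globally stable for every transcriptome of RFM and TASEP strands.*

*(2) If (HJ) holds for no $\bar z$, then some transcriptome gives (3) a nonconstant periodic solution with $z>0$. It can be chosen to consist of mass-action strands and $d$ one-site strands satisfying (2).*

The condition involves no lengths, rates, multiplicities or bundles. The Lyapunov function in part (1) is

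$$\mathcal V=\sum_k\Big(z_k\log\frac{z_k}{z_k^*}-z_k+z_k^*\Big)+\sum_im^iV^i(x^i), \tag{4}$$

where $z^*$ is the steady state of the class. For an RFM whose steady state at constant input $c$ is $e(c)$, the storage function is

$$V(x)=\sum_j\left[\int_{c^*}^{\bar u}\big(x_j-e_j(c)\big)_+\frac{dc}{c}+\int_0^{c^*}\big(e_j(c)-x_j\big)_+\frac{dc}{c}\right].$$

Here $c^*=(z^*)^h$, and $\bar u$ is an upper bound on the input.

For an example of part (2), take the reactions $0\rightleftharpoons A$, $0\rightleftharpoons B$, $A\rightleftharpoons A+B$ with

$$\dot a=1-a,\qquad \dot b=1+6a-(6+a)b.$$

This cascade is globally stable at $(1,1)$. That point is the only candidate for $\bar z$, because (HJ) implies $F(\bar z)=0$ (Appendix C). At $(3,3/2)$ the left side of (HJ) is $\frac{11}{2}\log\frac32-2\log3>0$. Some transcriptome therefore gives it a periodic solution.

The construction in part (2) may use long strands and large bundles, and we do not claim that the periodic solution is attracting. When (HJ) already fails to second order, small bundles suffice to destroy stability. A steady state is *linearly unstable* if its Jacobian has an eigenvalue with positive real part.

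**Proposition 1.** *Let $z^*>0$, $F(z^*)=0$ and $A=F'(z^*)\operatorname{diag}(z^*)$. Suppose that $v^TAv>0$ for some real $v$. Then there is a transcriptome of mass-action strands, each with a bundle of at most two molecules, for which the steady state with pool levels $z^*$ is linearly unstable.*

### C. Consequences for Split Pools

Theorem 1 and the results recalled in Section II-B give the following.

**Corollary 1.** *A complex-balanced pool network is globally stable with every transcriptome.*

The ORFM of [2] has pool reactions $E\rightleftharpoons Z_p$, where $E$ is an empty ribosome. With finite rRNA they become

$$E+\mathrm{rRNA}_p\rightleftharpoons Z_p,\qquad p=1,\dots,M. \tag{5}$$

One may also assemble hybrid ribosomes from small and large subunits, $S_p+L_q\rightleftharpoons Z_{pq}$, and store them in inactive dimers, $2Z_{pq}\rightleftharpoons D_{pq}$. In each example every assembled species has one formation reaction, so the reactions can be balanced one at a time. Corollary 1 thus applies for all mass-action rate constants.

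Consider (5) with equilibrium constants $K_p$, and let every bundle be a single ribosome $Z_p$. Let $r_p$ be the free rRNA and $P_p$ the amount of ribosomes of species $p$, free or translating. The conserved quantities are $T_p=r_p+P_p$ and $N_r=z_E+\sum_pP_p$.

**Corollary 2.** *If $\Delta:=N_r-\sum_pT_p>0$, then for every such transcriptome and every solution with positive initial pools,*

$$\frac{K_p\Delta}{1+K_p\Delta}\,T_p\le\lim_{t\to\infty}P_p(t)\le T_p.$$

Indeed, the limit exists by Corollary 1. At the limit $z_E\ge\Delta$, and so $P_p\ge z_p=K_pz_Er_p\ge K_p\Delta(T_p-P_p)$. Each species keeps a guaranteed share, whatever the demand on the others.

## IV. Subunit Joining and Self-Inhibiting Feedback

### A. Sequential Joining

Model (3) acquires a whole bundle in one step. In ordinary initiation, the small subunit binds first and the large subunit joins it on the strand. To describe this, take two pools with no reactions between them, and mass-action strands modified so that

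$$R_0=\lambda_0z_S(1-x_1),\qquad R_1=\lambda_1z_Lx_1(1-x_2). \tag{6}$$

Both subunits are released at termination. Hence $z_S=T_S-\sum_im^iN^i$ and $z_L=T_L-\sum_im^i(N^i-x^i_1)$.

**Theorem 2.** *Model (6) with two genes, of lengths 2 and 4, has a linearly unstable positive steady state for some parameters. For some parameters it has a nonconstant positive periodic solution.*

If the same subunits are acquired together, Corollary 1 gives global stability for all parameters. The assumption of one-step acquisition therefore cannot be dropped.

### B. The Self-Inhibiting Controller

Consider the controller of [2, Sec. IV], which was inspired by [1]. The pool reactions are $E\rightleftharpoons Z_p$ with rates $k_p^\pm$, for the host ($p=1$) and the circuit ($p=2$). A sensor strand on pool 2 produces an inhibitor $w$ at its termination rate $y^F$, and

$$\dot w=y^F-\delta w,\qquad k_2^+=\frac{k_2^{+0}}{(1+w/w^0)^\gamma}.$$

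**Theorem 3.** *Fix $\gamma,\delta,w^0>0$, a mass-action sensor strand, and positive pool levels. There are exchange rates, one mass-action host gene and one mass-action circuit gene for which these levels belong to a linearly unstable steady state. After $\gamma$ is replaced by a suitable smaller positive exponent and $k_2^{+0}$ is adjusted, the system has a nonconstant positive periodic solution.*

No positive Hill exponent is therefore safe for all exchange rates and all transcriptomes.

## V. Conclusion

For a weakly reversible, globally stable pool network, stability under every transcriptome in (3) is equivalent to the Horn–Jackson inequality. This certifies orthogonal ribosomes with finite rRNA and with subunits assembled in the pools, with or without the mean-field closure. Sequential joining and self-inhibition can each destroy stability. It remains open whether Theorem 1(2) holds with mass-action strands alone.

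## Appendix: Proofs

### A. A Storage Function for One Strand

We compare a strand with all of its steady states at once. This idea comes from Kruzhkov's entropies for scalar conservation laws, in the form adapted to steady states in [15].

**Lemma 1.** *Each strand has a unique steady state $e(c)$ for every constant input $c\ge0$, and $e$ is $C^1$. The steady load $\rho(c)=N(e(c))$ is nondecreasing, with $\rho(0)=0$. There are functions $D_c^\pm(x)\ge0$, Lipschitz in $x$ and continuous in $(c,x)$, such that:*

*(a) $D_c^+-D_c^-=N-\rho(c)$ and $D^+_c\le N$. Both functions vanish exactly when $x=e(c)$.*

*(b) If a continuous input satisfies $u\le c$ on $[t_0,t_1]$, where $t_0<t_1$, then $D_c^+(x(t_1))\le\vartheta D_c^+(x(t_0))$ for some $\vartheta<1$. The same holds for $D_c^-$ if $u\ge c$.*

*Proof.* For an RFM, the cube is invariant, so a steady state $e$ exists. All its fluxes are equal. If this flux is zero, then (2) gives successively $e_n=0,\dots,e_1=0$. It follows that every $e_j<1$, and that $e=0$ when $c=0$.

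Set $v=x-e$ and $D_c^\pm=\sum_{j=1}^n(v_j)_\pm$, so that (a) holds. With $e_0=c$, $v_0=u-c$ and $e_{n+1}=v_{n+1}=0$, write

$$R_j(x_j,x_{j+1})-R_j(e_j,e_{j+1})=a_j(t)v_j-b_j(t)v_{j+1}.$$

Changing the first argument while the second is held at $e_{j+1}<1$ gives continuous coefficients $a_j>0$ and $b_j\ge0$. Thus

$$\dot v=B(t)v+a_0(u-c)\mathbf e_1,$$

where $\mathbf e_k$ denotes a unit vector. The equation $\dot v=B(t)v$ is the forward equation of a walk on $\{1,\dots,n\}$. The walk steps right from $j$ at rate $a_j$, steps left at rate $b_{j-1}$, and is killed on leaving. Its transition matrix $\Pi$ over $[t_0,t_1]$ is nonnegative, with all column sums less than 1. If $u\le c$, then $v(t_1)\le\Pi\,v(t_0)_+$, which proves (b). The case $u\ge c$ is symmetric.

For a TASEP strand, the empty configuration is reachable from every configuration. The stationary law $e(c)$ is therefore unique and $C^1$. Define

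$$D_c^\pm(x)=\min\mathbb E\sum_j(\eta_j-\eta'_j)_\pm,$$

with the minimum over couplings of $\eta\sim x$ and $\eta'\sim e(c)$. This equals $\frac12\big(W\pm(N-\rho(c))\big)$, where $W$ is the transport distance for the Hamming metric. Regularity and (a) follow.

For (b), start from an optimal coupling and use the basic coupling [16]. The two processes share their hopping and exit clocks, and the entry attempts of $\eta$ are a subset of those of $\eta'$. The number of sites with $\eta_j>\eta_j'$ never increases. With positive probability, independent of the initial pair, no entry is attempted and the other clocks empty both strands. This proves (b), the case $u\ge c$ again being symmetric.

For either type of strand, applying (b) to constant solutions gives $D_c^+(e(c'))=0$ for $c'\le c$ and $D_c^-(e(c'))=0$ for $c'\ge c$. This proves uniqueness and the monotonicity of $\rho$. Finally, the RFM Jacobian at $e(c)$ has the form of $B$, so it is Hurwitz. The implicit function theorem makes $e$ a $C^1$ function. ∎

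Fix $0<c^*<\bar u$ and define

$$V(x)=\int_{c^*}^{\bar u}D_c^+(x)\frac{dc}c+\int_0^{c^*}D_c^-(x)\frac{dc}c.$$

Since $D_c^-\le\rho(c)=O(c)$ as $c\to0$, the function $V$ is finite and continuous. It vanishes exactly at $e(c^*)$, and

$$0\le V\le n\log(\bar u/c^*)+\int_0^{c^*}\rho(c)\frac{dc}c. \tag{7}$$

**Lemma 2.** *For every continuous input with values in $(0,\bar u)$,*

$$V(x(t_1))-V(x(t_0))\le\int_{t_0}^{t_1}\log(u/c^*)\,\dot N\,dt.$$

*The inequality is strict unless $x$ is constant on $[t_0,t_1]$.*

*Proof.* The functions $t\mapsto D_c^\pm(x(t))$ are Lipschitz. For all but countably many $c$, the set $\{t:u(t)=c\}$ is null. For these $c$, Lemma 1(b) gives, almost everywhere,

$$\sigma_c:=-\mathbf 1_{u<c}\dot D_c^+-\mathbf 1_{u>c}\dot D_c^-\ge0.$$

Since $\dot D_c^+-\dot D_c^-=\dot N$, we have

$$\dot D_c^+=\mathbf 1_{u>c}\dot N-\sigma_c,\qquad \dot D_c^-=-\mathbf 1_{u<c}\dot N-\sigma_c.$$

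Integrating in $t$, and then against $dc/c$, yields

$$V(x(t_1))-V(x(t_0))=\int_{t_0}^{t_1}\log(u/c^*)\dot N\,dt-\int_0^{\bar u}\!\int_{t_0}^{t_1}\sigma_c\,dt\,\frac{dc}c.$$

If $x$ is not constant, then $x(t)\ne e(u(t))$ at some interior time $t$. Suppose that $D^+_{u(t)}(x(t))>0$. For every $c$ slightly above $u(t)$, we have $D_c^+(x(t))>0$, and $u<c$ for a short time after $t$. Lemma 1(b) then gives $\int\sigma_c\,dt>0$. If instead $D^-_{u(t)}(x(t))>0$, use $c$ slightly below $u(t)$. ∎

### B. Persistence

The next lemma is not new. A version for bounded solutions is due to Craciun [5], as described in [7]. We repeat the short argument of [6], [7] to show that it allows varying coefficients.

We use the following result [6, Cor. 2.2], which is also proved in [7, Sec. 2]. Let $\mathrm{tol}:[-1,1]^k\to(0,\infty)$ be any function. There are finitely many slopes $r_\ell\in[-1,1]^k$, and offsets $b_\ell(\varepsilon)$, with this property for all small $\varepsilon>0$. If $p\in[-1,1]^k$ and $\ell$ minimizes $r_\ell\cdot X+b_\ell(\varepsilon)$ at $X=(\varepsilon^{p_1},\dots,\varepsilon^{p_k})$, then $\|p-r_\ell\|_\infty<\mathrm{tol}(r_\ell)$. Such a slope is called *active*.

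**Lemma 3.** *Let $X(t)>0$, $t\ge t_0$, solve a weakly reversible mass-action system whose continuous coefficients stay between two positive constants. Then $X$ stays in a compact subset of the open orthant.*

*Proof.* Let $v$ range over the unit vectors and the differences of complexes. Choose $\mathrm{tol}(r)\le\frac12$ so small that $\|p-r\|_\infty<\mathrm{tol}(r)$ implies $|(p-r)\cdot v|\le|r\cdot v|/2$ whenever $r\cdot v\ne0$. There are finitely many slopes. Hence there is $g\in(0,1)$ such that, if $r$ is active and $r\cdot v\neq0$, then $p\cdot v$ has the same sign and $|p\cdot v|\ge g$.

Let $r$ be active at $X\in[\varepsilon,1/\varepsilon]^k$. If a reaction $y\to y'$ has $r\cdot y'<r\cdot y$, its return path contains a reaction $w\to w'$ with $r\cdot w<r\cdot y\le r\cdot w'$. Then $X^y\le\varepsilon^gX^w$. For small $\varepsilon$ the positive terms of $r\cdot\dot X$ thus dominate the negative ones. The minimum of the affine functions is therefore nondecreasing while $X$ is in the box.

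For small $\varepsilon$, the point $X(t_0)$ has $\|p\|_\infty<g$, so a constant affine function is active there. That function bounds the minimum from above, and so it remains active. This keeps $\|p\|_\infty<\frac12$ forever. ∎

**Lemma 4.** *If the pool network is weakly reversible, every bounded solution of (3) with $z(t)>0$ has $z$ bounded away from zero.*

*Proof.* Add a species $X_j^i$ for each site, with concentration $m^i$ times the occupancy of the site. Add the reactions

$$h^i\to X_1^i\to\dots\to X_{n^i}^i\to h^i.$$

The enlarged network is weakly reversible, and the pool coefficients stay between positive constants. By Lemma 3, it suffices to show that each strand flux, divided by its source occupancy or by $u$, eventually stays between positive constants.

For an RFM, (2) gives this for $R_j$ once $x_{j+1}$ is bounded away from 1. That holds for $j=n$. If it holds for some $j\ge1$, then $\dot x_j\le C(1-x_j)-\varepsilon x_j$, so $x_j$ is eventually bounded away from 1. Backward induction completes the argument.

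For a TASEP strand, the upper bounds and the exit flux are immediate. The entry rate is bounded, so the strand is empty with probability at least some $\varepsilon>0$ at every time $t\ge1$. This handles initiation. For $t\ge2$ and $1\le j<n$, put

$$Q_1=\Pr\big(\text{some site }\le j\text{ is occupied at time }t-1\big),\qquad Q_2=\int_{t-1}^tG(u(\tau))(t-\tau)^{j-1}d\tau.$$

A particle at site $j$ at time $t$ either was present at time $t-1$, or entered later and made $j-1$ hops. Hence $\Pr(\eta_j=1)\le Q_1+CQ_2$.

Conversely, $\Pr(\eta_j=1,\eta_{j+1}=0)\ge\varepsilon'\max(Q_1,Q_2)$. For $Q_1$, allow no entries, clear the sites beyond $j$, and advance the foremost remaining particle to $j$. For $Q_2$, start from the empty strand and let exactly one particle enter and make exactly $j-1$ hops. The two estimates give the required lower bound. ∎

### C. Proof of Theorem 1(1)

*Steady states.* Put $f(\mu)=F(\exp\mu)$ and $\mathcal M=\log\bar z+\mathcal S^\perp$. Since $f$ takes values in $\mathcal S$, we have $(\mu-\mu^*)\cdot f(\mu)\le0$ for every $\mu^*\in\mathcal M$. Taking $\mu=\mu^*+\varepsilon v$ and letting $\varepsilon\downarrow0$ shows that $f(\mu^*)=0$.

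Given $T_0>0$, consider

$$\Psi(\mu)=\sum_k\exp\mu_k-T_0\cdot\mu+\sum_im^i\int_{-\infty}^{h^i\cdot\mu}\rho^i(\exp\theta)\,d\theta.$$

This function is strictly convex and coercive. Its gradient is $T-T_0$, evaluated with every strand at steady state. Its unique critical point on $\mathcal M$ therefore gives a steady state in the class of $T_0$.

With no strands, this shows that $\exp\mathcal M$ meets every class. By uniqueness in the unloaded system, $\exp\mathcal M$ is the whole set of positive zeros of $F$. Every steady state of (3) has $F(z)=0$. Hence each loaded class has exactly one steady state $(z^*,x^*)$ with $z^*>0$.

*Dissipation.* Define $\mathcal V$ by (4), with $c^{*i}=(z^*)^{h^i}$, and call its first sum $H(z)$. By (3),

$$\dot H=(\log z-\log z^*)\cdot F(z)-\sum_im^i\log(u^i/c^{*i})\,\dot N^i.$$

By (HJ) and Lemma 2, $\mathcal V$ is nonincreasing while $z>0$ and all $u^i<\bar u$. It is constant on an interval only if every $x^i$ is constant there. Since $\mathcal V$ is continuous and positive definite, the steady state is Lyapunov stable.

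*Bounds.* Let $z(0)>0$. On bounded sets, every negative term of $\dot z_k$ is $O(z_k)$, so $z$ stays positive while the solution exists. Until some input reaches $\bar u$, (7) gives

$$\|z(t)\|_1\le H(z(t))+C\le\mathcal V(0)+C\le C'(1+\log\bar u),$$

with $C'$ independent of large $\bar u$. Each input is a fixed monomial in $z$. If $\bar u$ is chosen large enough, no input can therefore reach it. The solution is global and bounded, and by Lemma 4 it stays away from the boundary $\{z_k=0\}$.

*Convergence.* The $\omega$-limit set is compact and invariant, lies in $\{z>0\}$, and $\mathcal V$ is constant on it. Along any solution in this set the strands are constant, so $\dot z=F(z)$. By unloaded stability, that solution converges to a steady state with $z>0$. This must be $(z^*,x^*)$. Hence $\mathcal V=0$ on the $\omega$-limit set, which consists of that single point. ∎

### D. Proof of Theorem 1(2)

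If $d=1$, unloaded stability implies (HJ), so assume that $d\ge2$. We first choose the periodic pool trajectory and then build strands that produce it. The separation argument in Step 1 is modeled on the derivation of entropy from the Kelvin–Planck principle in [17].

**Step 1: a cycle along which the pools supply free energy.** We construct a smooth embedding $\mu:\mathbb R/\mathbb Z\to\mathbb R^d$ such that

$$\int_0^1f(\mu)\,dt=0,\qquad\int_0^1\mu\cdot f(\mu)\,dt>0, \tag{8}$$

and such that $\mu_1$ has exactly two critical points, both nondegenerate.

Let $\mathcal K\subset\mathcal S\times\mathbb R$ be the convex cone generated by $(0,-1)$ and all vectors $\psi(\mu)=(f(\mu),\mu\cdot f(\mu))$. Suppose that $\mathcal K$ is not the whole space. Then there is a nonzero $(p,\alpha)\in\mathcal S\times[0,\infty)$ with $(p+\alpha\mu)\cdot f(\mu)\le0$ for all $\mu$. If $\alpha>0$, this is (HJ). If $\alpha=0$, then $p\cdot z$ is nonincreasing in the unloaded system, so the solution from $z^*-\varepsilon p$ cannot converge to the steady state $z^*$ of its class. Both cases are excluded, so $\mathcal K=\mathcal S\times\mathbb R$.

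Finitely many vectors $\psi(\mu^{(l)})$, together with $(0,-1)$, already generate the whole space. This survives small perturbations, so we may assume that the points $\mu^{(l)}$ have distinct first coordinates. For large $L$ and a suitable interpolating polynomial $q:\mathbb R\to\mathbb R^{d-1}$, they lie on the embedded curve

$$\Gamma(\theta)=\big(L\cos\theta,\ q(L\cos\theta)\big)+\sin\theta\;\mathbf e_2.$$

The vectors $\int w(\theta)\psi(\Gamma(\theta))\,d\theta+(0,-a)$, with $w$ smooth, periodic and positive and $a\ge0$, form a convex set. Its closure is the whole space, so it is the whole space. Choose $w$ and $a$ that give $(0,1)$. Traversing $\Gamma$ with $dt$ proportional to $w\,d\theta$ gives (8).

Fix $z(t)=\exp\mu(t)$. Let $\mathcal X$ be the space of smooth 1-periodic $\mathbb R^d$-valued functions of mean zero, with the $C^1$ norm. Write $\langle\mu,J\rangle=\int_0^1\mu\cdot J\,dt$. Since $\mu\cdot\dot z$ is the derivative of a periodic function, (8) gives

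$$I:=F(z)-\dot z\in\mathcal X,\qquad\langle\mu,I\rangle>0.$$

Call $J\in\mathcal X$ *realizable* if $J=\sum_im^ih^i\dot N^i$ for 1-periodic solutions of some strands driven by $u^i=z(t)^{h^i}$. Realizable functions form a convex cone. By (3), it suffices to realize $I$.

**Step 2: if $J\in\mathcal X$ and $\langle\mu,J\rangle=0$, then $J$ is a limit of functions realized by mass-action strands.** Take a strand of multiplicity $m$ with $\lambda_0=\beta/m$ and $\lambda_1=\dots=\lambda_n=n/\tau$. In the variables $\xi=mx$, its equations depend smoothly on $1/m$. At $1/m=0$, which we call the *dilute limit*, they are

$$\dot\xi_1=\beta u-\tfrac n\tau\xi_1,\qquad\dot\xi_j=\tfrac n\tau(\xi_{j-1}-\xi_j). \tag{9}$$

This stable linear system has a unique periodic solution, which is positive. By the implicit function theorem it persists for large $m$. As $m\to\infty$, the uptake $m\dot N$ converges in $C^1$ to $\beta(u-\varphi*u)$, where $\varphi$ is the Erlang density of mean $\tau$ and variance $\tau^2/n$. As $n\to\infty$, this tends to $\beta\big(u(t)-u(t-\tau)\big)$.

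Now take $\beta=1/\varepsilon$, and either $\tau=\varepsilon$ or $\tau=1-\varepsilon$. By periodicity, the limits as $\varepsilon\to0$ are $+\dot u$ and $-\dot u$. The closed cone generated by mass-action strands therefore contains both signs of

$$h\,\frac d{dt}z^h=\frac d{dt}\nabla_\mu\exp(h\cdot\mu)$$

for every bundle $h$. Polynomials in $z$ are $C^3$-dense on compact boxes. Hence this cone contains $\frac d{dt}\nabla\Phi(\mu(t))$ for every smooth $\Phi$.

Given $J$, put $Q(t)=\int_0^tJ$. Then $Q$ is periodic, and $\int_0^1Q\cdot\dot\mu\,dt=-\langle\mu,J\rangle=0$. Therefore

$$\Phi(\mu(t)+\nu)=\int_0^tQ\cdot\dot\mu\,dt'+Q(t)\cdot\nu,\qquad\nu\perp\dot\mu(t),$$

defines a smooth function on a tubular neighborhood of the embedded curve. Extend it by a cutoff. It satisfies $\nabla\Phi(\mu(t))=Q(t)$, which proves the claim.

**Step 3: an open set of functions is realized exactly by $d$ one-site strands.** Take $h^1=\mathbf e_1$ and $h^k=K\mathbf e_1+\mathbf e_k$ for $k\ge2$, with $K$ a large integer. These bundles form a basis, and each input $u=z^{h^k}$ has exactly two critical points per period.

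Let $\xi$ be the periodic solution of $\dot\xi=u-\xi$. We claim that $t\mapsto(u,\xi)$ embeds the circle in the plane. Consider the pairs

$$(v,w)=(\dot u,\dot\xi)\qquad\text{and}\qquad(v,w)=\big(u(\cdot+\tau)-u,\ \xi(\cdot+\tau)-\xi\big),\quad0<\tau<1.$$

We must show that $v$ and $w$ have no common zero. In each case $\dot w=v-w$, and $v$ has mean zero and exactly two zeros per period. For the differences, this holds because $v(t)=0$ means that the arc $(t,t+\tau)$ is a superlevel set or a sublevel set of $u$. There is exactly one of each with length $\tau$.

Suppose that $v(t_0)=w(t_0)=0$, and let $t'\in(t_0,t_0+1)$ be the other zero of $v$. Periodicity gives $\int_{t_0}^{t_0+1}v\exp t\,dt=0$. Thus

$$\int_{t_0}^{t_0+1}(\exp t-\exp t')\,v(t)\,dt=0.$$

Both factors change sign only at $t'$, so this is impossible. The claim follows.

Now consider the one-site strand $\dot x=\beta u(1-x)-x$. Its periodic solution satisfies $x/\beta\to\xi$ in $C^1$ as $\beta\to0$. Fix $\beta$ so small that $(u,x)$ is an embedded loop in $(0,\infty)\times(0,1)$.

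Let $\tilde x$ be smooth, periodic and $C^2$-close to $x$. The loop $(u,\tilde x)$ is embedded and has a tubular neighborhood of uniform size. The defect $\dot{\tilde x}-\beta u(1-\tilde x)+\tilde x$ is $C^1$-small. It therefore extends from the loop to a smooth, $C^1$-small function $g(a,b)$, supported in a fixed compact subset of $(0,\infty)\times(0,1)$. On that set the partial derivatives of $\beta a(1-b)$ have strict signs. Hence

$$R_0(a,b)=\beta a(1-b)+g(a,b)$$

satisfies (2), and $\tilde x$ is an exact solution of the modified strand.

Let $I_0=\sum_kh^k\dot x^k$ be the uptake of the $d$ unmodified strands. Since the $h^k$ form a basis, every function near $I_0$ in $\mathcal X$ is realized by $d$ modified strands. Each $x^k$ is nonconstant, so Lemma 2, applied over one period, gives $\langle\mu,I_0\rangle>0$.

**Step 4: conclusion.** Write $I=\theta I_0+J$, where $\theta=\langle\mu,I\rangle/\langle\mu,I_0\rangle>0$ and $\langle\mu,J\rangle=0$. By Step 2, mass-action strands realize some $J'$ arbitrarily close to $J$. Then

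$$I=J'+\theta\Big(I_0+\frac{J-J'}\theta\Big),$$

and Step 3 realizes the last term with multiplicity $\theta$. ∎

### E. Proofs of Proposition 1 and Theorems 2 and 3

At fixed steady pool levels, the Jacobian in the variables $\xi=mx$ converges to its dilute limit. It is therefore enough to prove linear instability in that limit. An eigenvector with a nonzero eigenvalue is automatically tangent to the class.

At steady input $c$, the transfer function of (9) from a perturbation of $\log u$ to the uptake is

$$Y(s)=\beta c\big(1-(1+\tau s/n)^{-n}\big).$$

**Lemma 5.** *Let $\omega>0$ and $\operatorname{Re}W_0>0$. For all $(s,W)$ near $(\mathrm i\omega,W_0)$, there are $\beta,\tau,n$ with $Y(s)=W$.*

*Proof.* For $0<\omega\tau<2\pi$, the number $1-\exp(-\mathrm i\omega\tau)$ has positive real part and argument $(\pi-\omega\tau)/2$. Choose a compact interval of $\tau$ whose endpoints give arguments on opposite sides of $\arg W_0$. These properties persist for $Y(s)$ and $W$ when $n$ is large and $(s,W)$ is near $(\mathrm i\omega,W_0)$. Choose $\tau$ to match the argument and $\beta$ to match the modulus. ∎

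We also use the Hopf theorem for multiple eigenvalues [18], [19], in this form. Suppose that an analytic one-parameter family has an analytic branch of steady states with nonsingular Jacobians. Suppose that the Jacobian is Hurwitz at one end and has an eigenvalue of positive real part at the other. Then nonconstant periodic solutions occur arbitrarily near some interior point of the branch. The crossings of the imaginary axis are isolated here, because the product of all pairwise sums of eigenvalues is analytic and not identically zero.

**Proof of Proposition 1.** If $d=1$, no strands are needed. Otherwise choose $\zeta=v+\mathrm iw$, with $w$ real, small and linearly independent of $v$, so that $\operatorname{Re}\bar\zeta^TA\zeta>0$. Let $h$ range over the vectors $\mathbf e_k$ and $\mathbf e_k+\mathbf e_l$, $k<l$. The matrices $hh^T$ form a basis of the real symmetric matrices.

Put $Z=\operatorname{diag}(z^*)$. For $s$ near $\mathrm i$, define

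$$\theta=\frac{\operatorname{Re}\bar\zeta^T(A-sZ)\zeta}{\sum_h|h\cdot\zeta|^2}>0,\qquad q=-\mathrm i\Big(A-sZ-\theta\sum_hhh^T\Big)\zeta.$$

Then $\bar\zeta^Tq$ is real, that is, $w\cdot\operatorname{Re}q=v\cdot\operatorname{Im}q$. Hence there is a real symmetric matrix $\sum_hb_hhh^T$ that maps $\zeta$ to $q$, and it can be chosen to depend linearly on $q$. With $W_h=\theta+\mathrm ib_h$,

$$\Big(sZ-A+\sum_hW_hhh^T\Big)\zeta=0.$$

Choose $s$ near $\mathrm i$ with $\operatorname{Re}s>0$, and realize each $W_h$ by Lemma 5. The last display is then the eigenvalue equation of (3). ∎

**Proof of Theorem 2.** Use the same dilute scaling. Let gene $i$ have steady flux $\beta_i$, mean waiting time $\tau_i$ at site 1, and transfer function $g_i(s)$ from joining flux to termination flux. Let $\sigma$ and $\ell$ be the perturbations of $\log z_S$ and $\log z_L$. The relative perturbation of the joining flux is $\phi_i=(\sigma+s\tau_i\ell)/(1+s\tau_i)$. Conservation of $T_L$ and of $T_S-T_L$ gives the eigenvalue equations

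$$z_L\ell+\sum_i\beta_i\frac{1-g_i(s)}s\phi_i=0,\qquad z_S\sigma-z_L\ell+\sum_i\frac{\beta_i\tau_i(\sigma-\ell)}{1+s\tau_i}=0. \tag{10}$$

Take

$$\beta_1=\tau_1=1,\quad g_1=(1+\varepsilon s)^{-1},\quad\beta_2=3,\quad g_2=(1+s)^{-3},\quad z_S=1/\varepsilon.$$

At $z_L=\tau_2=0$, the second equation gives $\phi_1=(1+s/\varepsilon)\sigma$, while $\phi_2=\sigma$. The determinant of (10) then vanishes when

$$\frac{s+\varepsilon}{1+\varepsilon s}+\frac{3(s^2+3s+3)}{(1+s)^3}=0.$$

At $\varepsilon=0$ this reads $s^4+3s^3+6s^2+10s+9=0$. The first Routh column is $1,\,3,\,8/3,\,-1/8,\,9$, so two roots have positive real part. The determinant is analytic in the right half-plane. By Rouché's theorem these roots persist for small $\varepsilon>0$, and then for small $z_L,\tau_2>0$. This proves instability.

Next multiply both initiation rates by $\theta\in[0,1]$, adjusting the totals to keep $z_S$ and $z_L$ fixed. At $\theta=0$ the Jacobian in the strand variables is triangular with negative diagonal. At $s=0$, equations (10) become

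$$z_L\ell+b\sigma=0,\qquad(z_S+a)\sigma=(z_L+a)\ell,$$

with $a,b\ge0$. Their only solution is zero. By compactness, the Jacobian is nonsingular for all $\theta\in[0,1]$ once $m$ is large. Apply the Hopf theorem on $[\theta_0,1]$, with $\theta_0>0$ small. ∎

**Proof of Theorem 3.** Choose the exchange rates so that $k_p^+z_E=k_p^-z_p=\phi$ at the prescribed levels, for $p=1,2$. Let $\zeta_E,\zeta_1,\zeta_2$ be the perturbations of the logarithms of the pools. Let $Y_F(s)$ and $g(s)$ be the transfer functions from $\zeta_2$ to the uptake and to the termination rate of the sensor. The perturbation of $\log k_2^+$ is $-\mathcal L(s)\zeta_2$, where

$$\mathcal L(s)=\frac{\gamma\,g(s)}{(w^0+w^*)(s+\delta)}$$

and $w^*$ is the steady inhibitor level. The walk in the proof of Lemma 1 shows that $g$ has all its poles in the open left half-plane and that $g(0)>0$.

If $\mathcal L$ were real on the whole imaginary axis, it would be an even function. It would then have no poles, which is impossible for a nonzero strictly proper rational function. Fix $\omega>0$ with $\mathcal L(\mathrm i\omega)\notin\mathbb R$.

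Let $I_p$ be the perturbation of the net flux from $E$ to $Z_p$, and let $Y_p$ be the transfer function of the added gene on pool $p$. The eigenvalue equations are

$$I_1=\phi(\zeta_E-\zeta_1)=(sz_1+Y_1)\zeta_1,$$

$$I_2=\phi\big(\zeta_E-(1+\mathcal L)\zeta_2\big)=(sz_2+Y_F+Y_2)\zeta_2,$$

$$sz_E\zeta_E=-I_1-I_2.$$

Set $\zeta_E=1$ and $I_2=\alpha\in\mathbb C$, and solve for $Y_1$ and $Y_2$. As $\phi\to\infty$ and $s\to\mathrm i\omega$, the required values converge to limits with real parts

$$-\operatorname{Re}\alpha\qquad\text{and}\qquad\operatorname{Re}\big[\alpha(1+\mathcal L(\mathrm i\omega))\big]-\operatorname{Re}Y_F(\mathrm i\omega).$$

Since $1+\mathcal L(\mathrm i\omega)$ is not real, some $\alpha$ makes both positive. Lemma 5 then supplies the two genes, for a finite $\phi$ and some $s$ with $\operatorname{Re}s>0$. This proves instability. Fix finite multiplicities for which it persists.

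Finally, replace $\gamma$ by $\theta\gamma$, $\theta\in[0,1]$, adjusting $k_2^{+0}$ to keep the steady state fixed. At $\theta=0$ the Jacobian is block triangular. One block is $-\delta$. The other, in the variables $(z,mx)$, is an irreducible Metzler matrix with zero column sums. The Jacobian is therefore Hurwitz on the class.

For any $\theta$, a null vector has $I_1=I_2=0$, and so $\zeta_1=\zeta_E=(1+\theta\mathcal L(0))\zeta_2$. The perturbations of the pools and of the loads then cannot have opposite signs. Conservation of ribosomes forces them all to vanish, so the null vector is zero. The Hopf theorem applies. ∎
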